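# Long Tours and Parity Equations: Lower Bounds for the Symmetric Max TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper gives new limits on approximating the symmetric maximum-weight traveling-salesman problem. Unless NP = RP, no polynomial-time algorithm always finds a tour with 108/109 of the optimal weight, even when all weights are 0 or 1. Under the same assumption, no polynomial-time algorithm approximates the shortest tour within 110/109 when all distances are 1 or 2. Assuming only P ≠ NP, we rule out ratios better than 335/336 and 337/336, respectively. The best previous bounds we know for these problems assume P ≠ NP and differ from 1 by about 1/527.*

## 1 Introduction

In the symmetric *maximum-weight traveling-salesman problem* (Max TSP), we are given a complete undirected graph with nonnegative edge weights, and we seek a heaviest tour. Fisher, Nemhauser, and Wolsey [9] obtained a 2/3-approximation from a maximum-weight cycle cover. Kosaraju, Park, and Stein [13] presented a 5/7 bound, and the best published ratio we know is 4/5 [6].

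Kosaraju et al. also observed that these algorithms help in finding short tours. If all edge lengths lie between 1 and $a$, a $\rho$-approximation for the Max TSP gives a $(1+(1-\rho)(a-1))$-approximation for the shortest tour. The best-known special case is the (1,2)-TSP, in which every length is 1 or 2. It has an 8/7-approximation [2]. We ask how far these ratios can be improved.

The known lower bounds come from the (1,2)-TSP, which Papadimitriou and Yannakakis [18] proved MAX SNP-hard. Engebretsen and Karpinski [7] showed that beating 741/740 is NP-hard, and Karpinski and Schmied [12] raised the bound to 535/534. Recently, Liu, Spalding-Jamieson, and Zheng [15] obtained $2639/2634\approx 1+1/527$. Their instances also give the bound $1-5/2634$ for the Max TSP, and we know of no stronger bound for arbitrary symmetric weights.

In this paper, we replace 1/527 by 1/336 assuming P ≠ NP, and by 1/109 assuming NP ≠ RP. In particular, if NP ≠ RP, no polynomial-time algorithm achieves

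- ratio $108/109$ for the symmetric Max TSP with weights 0 and 1, or
- ratio $1+(a-1)/109$ for the symmetric TSP with lengths 1 and $a$, for any fixed rational $a>1$.

Thus, under this assumption, the coefficient of $a-1$ in the bound of Kosaraju et al., which [6] brings down to 1/5, cannot be brought down to 1/109.

The case $a=2$ also bears on the general metric TSP. For that problem, the successive lower bounds 123/122 [11], 117/116 [5], and 111/110 [16] use many different distances, and the last is the best we know. Our bound of 110/109 is slightly larger and uses only two distances. It does, however, need the stronger assumption NP ≠ RP.

Two ideas give the improvement. The first is an economical encoding of linear equations modulo 2. We spend eight vertices on a variable with four occurrences and no vertices on an equation. The eight-vertex *diamond* goes back to Papadimitriou and Steiglitz [17], and degree parity is used to enforce constraints in [14, 11]. The reduction of [12] has an eight-vertex gadget for every two-variable equation, and it spends 267 vertices per equation of the original hard system. With known amplifiers, our encoding spends 84, although a violated equation costs only half as much.

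The second idea is to give up amplifiers. An amplifier [1] connects the copies of a variable so well that assigning them different values never pays. We use a much smaller network, in which it may pay, and we attach the equations at random. A first-moment calculation then limits the total gain from inconsistent values. This brings the count down to 14 vertices per equation. Union bounds over randomly sparsified hard instances appear in Trevisan [19], and our count of cuts is in the style of Bollobás [3].

## 2 Turning Parity Equations into a Graph

A *path cover* of a graph $G$ is a set of vertex-disjoint paths containing every vertex. Single vertices count as paths. Let $p(G)$ be the least number of paths in a path cover. We work with $p(G)$ until Section 4.

A *parity system* $\Sigma$ consists of Boolean variables, called *nodes*, and equations of the forms

$$\ell_1\oplus\ell_2=0 \qquad\text{and}\qquad \ell_1\oplus\ell_2\oplus\ell_3=0 .$$

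The literals in one equation belong to distinct nodes. Every node has exactly two positive and two negative occurrences.

We build a graph $G(\Sigma)$ as follows. For each node, take a *diamond*, consisting of the 8-cycle

$$P,\;X,\;Q,\;U,\;P',\;Y,\;Q',\;V$$

and the chord $UV$. The vertices $P,P',Q,Q'$ are its *ports*. The ports $P,P'$ represent the node's positive occurrences, and $Q,Q'$ represent its negative occurrences. For each equation, join its two or three ports pairwise by *external* edges. The resulting graph has maximum degree at most 4.

An assignment to the nodes determines a spanning subgraph. In the diamond of a node with value 1, take the path $PXQUVQ'YP'$. For value 0, take $QXPVUP'YQ'$. In both cases the path covers the diamond and ends at the two ports whose literals are true. For each equation with exactly two true literals, add the external edge between their ports. The subgraph has maximum degree at most 2, and we call its cycles the *circuits* of the assignment.

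**Lemma 1** If an assignment violates $r$ equations of $\Sigma$ and has $c$ circuits, then $p(G(\Sigma))\le 3r/2+c$.

**Proof** A satisfied equation has zero or two true literals. Hence every vertex of degree less than 2 in the subgraph is a port of a violated equation, and it has degree 1. So at most $3r/2$ components are paths. Delete one edge from each circuit. ■

**Lemma 2** Some assignment violates at most $2p(G(\Sigma))$ equations of $\Sigma$.

**Proof** Let $F$ be the edge set of a minimum path cover. The *deficiency* of a diamond is the sum of $2-\deg_F(v)$ over its vertices. The deficiencies add up to $2p(G(\Sigma))$. Call a port *odd* if it meets exactly one external edge of $F$. A port has at most two external edges, so counting degrees gives two facts:

- Every equation has an even number of odd ports.
- The deficiency of a diamond has the same parity as its number of odd ports.

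We claim that in every diamond, the set of odd ports differs from one of $\{P,P'\}$ and $\{Q,Q'\}$ in at most as many elements as the deficiency. The two differences have sizes adding up to 4, so the claim holds for deficiency at least 2. For deficiency 1, the number of odd ports is odd, and the sizes are 1 and 3.

Now suppose the deficiency is 0. Then $F$ contains $PX$, $XQ$, $P'Y$, and $YQ'$. It contains $UV$, since otherwise it would contain the whole 8-cycle. It therefore contains exactly one of $UQ,UP'$ and exactly one of $VP,VQ'$. The choices $\{UQ,VP\}$ and $\{UP',VQ'\}$ each close a 5-cycle. The other two choices make the set of odd ports $\{P,P'\}$ and $\{Q,Q'\}$. This proves the claim.

Give a node the value 1 if its set of odd ports is closer to $\{P,P'\}$, and 0 otherwise. Call a port *wrong* if it is odd and its literal is false, or it is not odd and its literal is true. By the claim, there are at most $2p(G(\Sigma))$ wrong ports. An equation with no wrong port has an even number of true literals, so it is satisfied. ■

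## 3 Constructing Hard Parity Systems

We start from Håstad's theorem [10], in its bounded-occurrence form (see [4]).

**Fact 1** Fix $0<\eta<1/4$. Given a system of linear equations modulo 2, each on three distinct variables, it is NP-hard to distinguish these two cases:

- (*Yes*) Some assignment satisfies at least a $1-\eta$ fraction of the equations.
- (*No*) Every assignment satisfies at most a $1/2+\eta$ fraction of the equations.

This holds even if the number of occurrences of each variable is bounded by a constant depending on $\eta$.

Our reduction has two versions, which differ only in Step 2.

**Generic Reduction**

**Step 1.** Write each equation as $\ell_1\oplus\ell_2\oplus\ell_3=0$. Add the three equivalent equations obtained by negating two of its literals. A variable $x$ that had $d_x$ occurrences now has $2d_x$ positive and $2d_x$ negative ones.

**Step 2.** Repeat every equation the same number of times, obtaining a system $\Phi$ with $m$ equations. Replace each variable by a network of nodes joined by two-literal equations. Some occurrences of these nodes, called *contacts*, are left unused by the network. Substitute the positive contacts for the occurrences of $x$ in $\Phi$, and the negative contacts for those of $\bar x$. This gives a parity system $\Sigma$.

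**Step 3.** Output $G=G(\Sigma)$, and let $n$ be its number of vertices.

Every assignment satisfies the same fraction of $\Phi$ as of the original system. Each two-literal equation will have the form $z\oplus z'=0$ (a *positive edge*) or $\bar z\oplus\bar z'=0$ (a *negative edge*). Both forms say that $z=z'$. An assignment *cuts* an edge if it violates that equation.

### 3.1 Version 1

Version 1 is deterministic and uses the amplifiers of Karpinski, Lampis, and Schmied [11]. A *bi-wheel* consists of two disjoint cycles of length $7k$. Every seventh vertex of each cycle is *marked*. A perfect matching joins the unmarked vertices of one cycle to those of the other.

**Fact 2** [11] If the matching is uniformly random, the following holds with probability tending to 1 as $k\to\infty$. Every vertex set containing exactly $j$ marked vertices has at least $\min\{j,2k-j\}$ edges leaving it.

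Fix a large integer $L$. The expected number of cycles of length at most $2L$ in a random bi-wheel is bounded independently of $k$. Indeed, there are $O(k^i)$ possible such cycles with $i$ matching edges, and each is present with probability $O(k^{-i})$. So for all large $k$, some bi-wheel has the property in Fact 2 and has at most $k/L$ cycles of length at most $2L$. Our values of $k$ will be bounded by a constant, so we can find these bi-wheels by exhaustive search.

*The networks.* For even $k$, contract alternate edges of both cycles. This leaves $7k$ nodes and $13k$ edges. Give a node one contact for each marked vertex it contains. Each node then has four edges and contacts in total.

To choose signs, regard the contacts as edges to one extra vertex. The resulting multigraph is connected, has even degrees, and has an even number $15k$ of edges. Assign signs alternately along an Euler tour. Each node gets two positive and two negative occurrences, and there are $k$ contacts of each sign. The edges and contacts of one sign form cycles and paths, and the paths join the contacts of that sign in pairs.

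*The repetition.* We repeat the equations in a way that prevents short circuits. After Step 1, pair up the occurrences of each literal arbitrarily. These pairs are the edges of a loopless cubic multigraph whose vertices are the equations. Color its edges properly with five colors, which can be done greedily.

Let $\Gamma$ be a fixed, sufficiently large, 5-regular bipartite graph of girth greater than $L$. Such graphs exist by [8], after taking a bipartite double cover. Color the edges of $\Gamma$ properly with the same five colors. The system $\Phi$ has one copy of each equation for each vertex of $\Gamma$. If two occurrences form a pair of color $c$, we pair the first in copy $\gamma$ with the second in copy $\gamma'$, where $\gamma\gamma'$ is the edge of color $c$ at $\gamma$.

This gives a cubic graph on the equations of $\Phi$. A cycle in it projects to a closed walk in $\Gamma$ whose consecutive edges have different colors. Hence every cycle has length greater than $L$.

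For a variable $x$, we use the network with $k=k_x=2d_x|V(\Gamma)|$. We substitute paired contacts for paired occurrences. Since $\sum_x 2k_x=3m$, we have

$$n=8\sum_x 7k_x=84m .$$

**Lemma 3** In the *Yes* case, $p(G)\le(3\eta/2+13/L)m$. In the *No* case, $p(G)\ge(1/4-\eta/2)m$.

**Proof** In the *Yes* case, give each node the value of its variable under a good assignment. At most $\eta m$ equations are violated.

A circuit that uses a three-literal equation follows a cycle of the cubic graph on $\Phi$. Each equation lies on at most one circuit, so there are at most $m/L$ such circuits. Every other circuit stays in one network. In the network of $x$, at most $k_x/L$ circuits have $L$ or fewer nodes, because each gives a cycle of length at most $2L$ in the bi-wheel. At most $7k_x/L$ circuits have more nodes. There are thus at most $13m/L$ circuits in all, and Lemma 1 applies.

In the *No* case, consider any assignment to the nodes, and extend it to the vertices of the bi-wheels. Give each variable the majority value of its marked vertices. By Fact 2, the number of marked vertices in the minority is at most the number of cut edges. The majority assignment violates at least $(1/2-\eta)m$ equations of $\Phi$. Each of these is either violated in $\Sigma$ or contains the contact of a minority vertex. So at least $(1/2-\eta)m$ equations of $\Sigma$ are violated, and Lemma 2 applies. ■

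Taking $\eta$ small and $L$ large gives our first gap.

**Theorem 1** For every sufficiently small $\epsilon>0$, it is NP-hard to distinguish $p(G)\le\epsilon n$ from $p(G)\ge(1/336-\epsilon)n$ for $n$-vertex graphs of maximum degree at most 4. ■

### 3.2 Version 2

Version 2 uses networks one sixth as large. A *web of order* $h$ has $h$ nodes called *hubs*. Choose a uniformly random bijection from the $2h$ positive occurrences of the hubs to their $2h$ negative occurrences. Whenever an occurrence of $w$ is matched to an occurrence of $\bar w'$, introduce three new nodes $z_1,z_2,z_3$, called *links*, and the four edges

$$w\oplus z_1=0,\qquad \bar z_1\oplus\bar z_2=0,\qquad z_2\oplus z_3=0,\qquad \bar z_3\oplus\bar w'=0 .$$

We call this a *chain* from $w$ to $w'$, and we allow $w=w'$. Each link has one positive and one negative occurrence left, and these are its contacts. The web thus has $7h$ nodes and $6h$ contacts of each sign.

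**Version 2 of Step 2**

**Step 2a.** Repeat every equation $3K$ times, where $K$ is a constant chosen below.

**Step 2b.** For each variable $x$, construct a web of order $h_x=Kd_x$.

**Step 2c.** For each literal $x$ or $\bar x$, match its $6h_x$ occurrences in $\Phi$ to the contacts of its sign in the web of $x$, using a uniformly random bijection.

All the random choices are independent. Writing $H=\sum_x h_x$, we have

$$m=4H,\qquad n=56H .$$

**Lemma 4** Suppose $1+\ln(6h)\le\eta h$ for all $h\ge K$. In the *Yes* case, $p(G)\le 9\eta H$ with probability at least 2/3.

**Proof** Fix a good assignment, and give each node the value of its variable. At most $4\eta H$ equations are violated.

Inside the web of $x$, the subgraph of Section 2 consists of paths that pair up the true contacts. If $x=1$, they pair $z_2$ with $z_3$ in each chain, and they pair the links $z_1$ of the two chains leaving each hub. If $x=0$, they pair $z_1$ with $z_2$ in each chain, and they pair the links $z_3$ of the two chains entering each hub. Step 2c therefore induces a uniformly random perfect matching on the $6h_x$ occurrences of the true literal.

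Start with the pairs of true occurrences that are joined within equations of $\Phi$, and reveal these matchings one pair at a time. Suppose $r$ occurrences of a literal are still unmatched, and choose one of them. It is an end of a path in the structure revealed so far. At most one of its $r-1$ possible partners closes a circuit.

The expected number of circuits is thus at most $\sum_x(1+\ln(6h_x))\le\eta H$. With probability at least 2/3 there are at most $3\eta H$ circuits, and Lemma 1 applies. ■

We turn to the *No* case. An assignment that is constant on every web violates at least $(2-4\eta)H$ equations. Other assignments may do better, but we will show that, with probability at least 2/3, all of them violate more than $1.028H$.

We first discard assignments that are never needed. Designate one of the four occurrences of each hub as its first, and call the corresponding edge its *first edge*. An assignment to a web is *reduced* if

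1. no link has both of its edges cut, and
2. each hub has either at most one cut edge, or exactly two cut edges, neither of which is its first.

**Lemma 5** Some assignment that violates the fewest equations of $\Sigma$ is reduced on every web.

**Proof** Among the optimal assignments, consider those with the fewest cut edges. In such an assignment no link has two cut edges, since flipping it would repair both and violate at most two other equations. No hub has three or more cut edges, since flipping it would reduce the number of violations.

If a hub has exactly two cut edges, one of which is its first, flip it. This preserves the number of violations and the number of cut edges, so the preceding conclusions still hold. Hubs are pairwise nonadjacent, so we can treat each hub in turn. ■

The next two lemmas use the following inequality, which holds because $j$ is a most likely value of a binomial variable with parameters $N$ and $j/N$:

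$$\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}\ \ge\ \frac1{N+1}\qquad(0\le j\le N). \tag{1}$$

Write $\mathrm{cut}(\sigma)$ for the number of edges cut by an assignment $\sigma$.

**Lemma 6** For a web of order $h$,

$$\mathbf E\sum_{\sigma\text{ reduced}}8^{-\mathrm{cut}(\sigma)}\ \le\ (2h+1)^2\cdot 1.177^{\,h}.$$

**Proof** Put $\tau=0.1271$, so that $\tau/(1+\tau^2)\ge 1/8$. Call an assignment *admissible* if it satisfies conditions 1 and 2, except that the middle link $z_2$ of a chain may have both edges cut.

A reduced assignment $\sigma$ has at least $2h-\mathrm{cut}(\sigma)$ chains with no cut edge. Flipping the middle links of any set of these chains gives an admissible assignment, with two more cut edges per flip. We can recover $\sigma$ by flipping back every middle link with two cut edges. Hence

$$\sum_{\sigma\text{ admissible}}\tau^{\mathrm{cut}(\sigma)}
\ \ge \sum_{\sigma\text{ reduced}}\tau^{\mathrm{cut}(\sigma)}(1+\tau^2)^{2h-\mathrm{cut}(\sigma)}
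\ \ge\ (1+\tau^2)^{2h}\sum_{\sigma\text{ reduced}}8^{-\mathrm{cut}(\sigma)}. \tag{2}$$

To bound the left side, split every middle link into two *tips*. The web falls into $h$ stars. Each star is a hub with four arms of two edges each. Two arms start with a positive edge and two with a negative edge. The random bijection determines only which tips of positive arms are identified with which tips of negative arms. An admissible assignment is an assignment to the stars that satisfies conditions 1 and 2 within each star and gives identified tips equal values.

Give an assignment to a star a factor $\tau$ for each cut edge, $u$ for each tip of value 0, and $v$ for each tip of value 1. Suppose the hub has value 0. An arm whose edge at the hub is uncut contributes $A=u+\tau v$. An arm whose edge at the hub is cut contributes $B=\tau v$, because its other edge must be uncut. By condition 2, the set of cut edges at the hub is empty, one of four singletons, or one of three pairs. The total is therefore

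$$\begin{aligned}
g(u,v)&=A^4+4A^3B+3A^2B^2\\
&=u^4+8\tau u^3v+21\tau^2u^2v^2+22\tau^3uv^3+8\tau^4v^4 .
\end{aligned}$$

Allowing both values of the hub gives $f(u,v)=g(u,v)+g(v,u)$. Suppose $u,v\ge0$ and $u^2+v^2=1$, and put $y=uv$. Then $u^4+v^4=1-2y^2$, so

$$\begin{aligned}
f(u,v)&=(1+8\tau^4)+(8\tau+22\tau^3)\,y-(2+16\tau^4-42\tau^2)\,y^2\\
&\le 1.0021+1.062\,y-1.3256\,y^2\\
&\le 1.0021+\frac{1.062^2}{4\cdot1.3256}\ <\ 1.215 .
\end{aligned} \tag{3}$$

Now consider assignments to all $h$ stars. Identified tips can agree only if the positive and negative arms have the same number $j$ of tips of value 0. In that case they all agree with probability $1/\binom{2h}{j}$. Let $W_j$ be the sum of $\tau^{\mathrm{cut}}$ over the assignments to the stars that satisfy conditions 1 and 2 and have this value of $j$.

Take $u=\sqrt{j/(2h)}$ and $v=\sqrt{1-j/(2h)}$. The coefficients of $f$ are nonnegative, so

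$$W_j\,u^{2j}v^{2(2h-j)}\le f(u,v)^h .$$

By (1) and (3), $W_j/\binom{2h}{j}\le(2h+1)\cdot1.215^h$. Summing over $j$ shows that the left side of (2) has expectation at most $(2h+1)^2\cdot1.215^h$. Finally, $(1+\tau^2)^2>1.0325$ and $1.215/1.0325<1.177$. ■

**Lemma 7** In the *No* case, fix the webs and an assignment $\sigma$ to all their nodes. Let $r(\sigma)$ be the number of three-literal equations it violates. Then, over the choices in Step 2c,

$$\mathbf E\;8^{-r(\sigma)}\ \le\ \Big(\frac9{16}+\eta\Big)^{4H}\prod_x(6h_x+1)^2 .$$

**Proof** Let $q_x$ be the fraction of links in the web of $x$ that have value 1. Every link has one contact of each sign. So a fraction $q_x$ of the positive contacts and a fraction $1-q_x$ of the negative contacts are true.

Consider a second experiment, in which all occurrences in $\Phi$ receive independent truth values. An occurrence of $x$ is true with probability $q_x$, and an occurrence of $\bar x$ is true with probability $1-q_x$. Step 2c has the distribution of this experiment conditioned on each literal having exactly its expected number of true occurrences. By (1), that event has probability at least $\prod_x(6h_x+1)^{-2}$. It therefore suffices to prove the bound $(9/16+\eta)^{4H}$ in the second experiment.

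In that experiment, the equations are satisfied independently, say with probabilities $s_1,\dots,s_m$. The variables in each equation are distinct. So $s_i$ is also the probability that equation $i$ is satisfied when each variable $x$ is set to 1 independently with probability $q_x$. Since we are in the *No* case, the average of the $s_i$ is at most $1/2+\eta$. The arithmetic-geometric mean inequality now gives

$$\prod_{i=1}^m\Big(\frac18+\frac78s_i\Big)\le\Big(\frac9{16}+\eta\Big)^m ,$$

and $m=4H$. ■

We now choose the constants. We have $8^{1.028}<8.48$ and

$$8.48\cdot1.177\cdot(9/16)^4<0.9993 .$$

Take $\eta$ small enough that $8.48\cdot1.177\cdot(9/16+\eta)^4\le0.9995$. Then take $K$ large enough for Lemma 4, and large enough that $(6h+1)^4\cdot0.9995^h\le1/3$ for all $h\ge K$.

**Lemma 8** In the *No* case, $p(G)>0.514H$ with probability at least 2/3.

**Proof** Let $Z$ be the sum of $8^{-\mathrm{cut}(\sigma)-r(\sigma)}$ over the assignments that are reduced on every web. Apply Lemma 7 with the webs fixed, and then Lemma 6 to each of the independent webs. This gives

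$$8^{1.028H}\,\mathbf E Z\ \le\ \prod_x\Big((6h_x+1)^4\cdot0.9995^{h_x}\Big)\ \le\ \frac13 .$$

If some assignment violates at most $1.028H$ equations of $\Sigma$, then $Z\ge8^{-1.028H}$ by Lemma 5. By Markov's inequality, this has probability at most 1/3. Otherwise Lemma 2 gives $p(G)>0.514H$. ■

Since $n=56H$ and $56/0.514<108.95$, Lemmas 4 and 8 give our second gap.

**Theorem 2** For every $\epsilon>0$, there is a randomized polynomial-time reduction from SAT to graphs $G$ of maximum degree at most 4 with the following property. With probability at least 2/3, the $n$-vertex output has $p(G)\le\epsilon n$ if the formula is satisfiable, and $p(G)\ge n/108.95$ if it is not. ■

## 4 Passing from Path Covers to Tours

Consider tours of the complete graph on the vertices of $G$. Joining the paths of a minimum path cover gives a tour with at most $p(G)$ non-edges of $G$. Conversely, if $p(G)\ge2$, every tour has at least $p(G)$ non-edges, since deleting them leaves a path cover.

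Suppose we must distinguish $p(G)\le\epsilon n$ from $p(G)\ge\delta n$, where $n$ is large.

- Give edges weight 1 and non-edges weight 0. The longest tour has weight at least $(1-\epsilon)n$ in the first case and at most $(1-\delta)n$ in the second.
- Give edges length 1 and non-edges length $a$. The shortest tour has length at most $(1+(a-1)\epsilon)n$ in the first case and at least $(1+(a-1)\delta)n$ in the second.

Here $\epsilon$ is arbitrarily small. So for any $\delta'<\delta$, a $(1-\delta')$-approximation for the first problem distinguishes the two cases, as does a $(1+(a-1)\delta')$-approximation for the second. With Theorem 1, this implies P = NP. With Theorem 2, it implies NP ⊆ BPP, and hence NP = RP.

**Theorem 3** Fix a rational $a>1$ and a constant $\delta>0$. Suppose that either

1. P ≠ NP and $\delta<1/336$, or
2. NP ≠ RP and $\delta\le1/109$.

Then no polynomial-time algorithm achieves ratio $1-\delta$ for the symmetric Max TSP with weights 0 and 1, or ratio $1+(a-1)\delta$ for the symmetric TSP with lengths 1 and $a$. ■

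Taking $a=2$ gives the bounds 337/336 and 110/109 for the (1,2)-TSP. Taking $a=2\beta$, for rational $1/2<\beta<1$, gives lengths that satisfy the strengthened triangle inequality $d(i,j)\le\beta(d(i,k)+d(k,j))$. For such instances, Theorem 3 improves the bound $1+5(2\beta-1)/2634$ of [15] under either assumption.

## 5 Concluding Remarks

We do not know whether the constant 1/109 can be obtained assuming only P ≠ NP. The webs have bounded size, so good ones can be found by exhaustive search. The obstacle is Step 2c, whose analysis takes a union bound over assignments to the entire system. A deterministic substitute for that step would settle the question.
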